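# THE DEGREE THRESHOLD IN SEPARABLE CONCAVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A concave program is commonly treated by attaching a price to each restriction and looking for a saddle-point of the Lagrangian. Kuhn and Tucker [13] justified this procedure under a constraint qualification. Uzawa [19, Theorem 3] separated two kinds of restriction. Linear equations are exempt from Slater's condition, while each remaining concave inequality carries one non-negative price, however many variables it involves. Suppose, accordingly, that variables and linear equations are free, and that only the inequalities and their degree are counted. Which convex sets can then be described, to a fixed accuracy, by a few inequalities of low degree?

For degree one this is the problem of extended formulations begun by Yannakakis [20]. Kothari, Meka and Raghavendra [12], improving on Chan, Lee, Raghavendra and Steurer [3], proved that even a crude approximation to the cut polytope on $N$ vertices takes $2^{N^{\Omega(1)}}$ linear inequalities. Concave quadratic constraints can be approximated by linear ones, at a cost that depends on the number of variables (Ben-Tal and Nemirovski [2]). Lower bounds are also known for semidefinite formulations [5, 11, 14], and Saunderson [18] found obstructions to exact representation by hyperbolicity cones of low degree.

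We shall show that, for *separable* concave polynomial constraints, the answer changes abruptly at degree $(\log n)^3$. Fix a coordinatewise error $\varepsilon<1/2$, and allow any number of auxiliary variables.

* Every convex subset of $[0,1]^n$ can be approximated with **one** such inequality of degree $C(\log n)^3$ (Theorem 1).
* With degree $c(\log n)^3$, the cut polytope in dimension $n$ requires $2^{n^{\Omega(1)}}$ such inequalities (Theorem 2).

The constants depend on $\varepsilon$. Theorem 1 uses exponentially many variables, so it concerns expressive power and gives no fast algorithm.

In the last section we drop separability. The same lower bound then holds for arbitrary convex constraints with algebraic boundary, but we prove it only up to degree $c\log n$ (Theorem 3). For this wider class the threshold lies between $\log n$ and $(\log n)^3$, and we leave its position open.

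## 2. Models and the Approximation Problem

A *model* with $m$ constraints consists of an affine subspace $Z$ of some $\mathbb R^M$, closed convex sets $C_1,\dots,C_m\subset\mathbb R^M$, and an affine map $A:\mathbb R^M\to\mathbb R^n$. Its *feasible set* is $X=Z\cap C_1\cap\dots\cap C_m$. No bound is placed on $M$ or on any coefficient. It is an *$\varepsilon$-model* of a convex set $K\subset[0,1]^n$ if

$$(1)\qquad K\subset A(X)\subset K+[-\varepsilon,\varepsilon]^n .$$

The model is *separable of degree $d$* if $C_k=\{z: g_k(z)\ge0\}$, where

$$(2)\qquad g_k(z)=\sum_{i=1}^M g_{ki}(z_i)$$

and each $g_{ki}$ is a polynomial of degree at most $d$, concave on the real line. Since new coordinates may be defined by linear equations, the $z_i$ in (2) can stand for arbitrary affine functions. Thus linear programs, programs with concave quadratic constraints, and $\ell_p$-programs with even $p$ are all separable.

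APPROXIMATION PROBLEM. *Given $K$, $\varepsilon$ and $d$, find an $\varepsilon$-model of $K$ of degree $d$ with as few constraints as possible.*

For a finite set $\Omega$, let $H$ be the hyperplane $\sum_y x(y)=1$ in $\mathbb R^\Omega$, and let $\Delta\subset H$ be the simplex of probability vectors. We write $e_y$ for the unit vectors and $x\cdot f=\sum_y x(y)f(y)$. Norms $\|\cdot\|_p$ of functions refer to the uniform probability measure. Logarithms are natural.

## 3. One Constraint Suffices

We begin with the positive result. The constraint will allow a signed measure to look somewhat less like a probability when it is tested on longer samples. The proof compares each sample with one twice as long, a device that Nacu and Peres [15] used in the simulation of coins.

THEOREM 1. *Let $n\ge2$ and $0<\varepsilon<1/2$. Every non-empty convex set $K\subset[0,1]^n$ has a separable $\varepsilon$-model with one constraint, of degree*

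$$O\big(\varepsilon^{-4}(\log n)^2\log(n/\varepsilon)\big).$$

*The constraint satisfies Slater's condition.*

PROOF. Put $h=\lceil5/\varepsilon\rceil$ and $\eta=1/h$. Divide the cube into cells of side $\eta$, and let $\Omega$ be the set of corners of the cells that meet $K$. Then

$$K\subset\operatorname{conv}\Omega\subset K+[-\eta,\eta]^n,\qquad |\Omega|\le e^{n/\eta}.$$

A *test* is one of the $Q=2nh$ functions $\mathbf 1\{y_a\ge b/h\}$, $\mathbf 1\{y_a<b/h\}$ on $\Omega$, where $1\le a\le n$ and $1\le b\le h$. Set

$$\kappa=\lceil\log_2 n\rceil,\qquad w=\frac{\eta}{\kappa+1},\qquad j_0=\Big\lceil\frac4{\eta w^2}\Big\rceil,\qquad j_i=2^ij_0,\qquad\delta=\frac\eta{j_0}.$$

For $0\le i\le\kappa$, let $\mathcal F_i$ consist of all functions $\sigma(\varphi_1+\dots+\varphi_{j_i})$, where the $\varphi$'s are tests and $\sigma$ maps $\{0,\dots,j_i\}$ into $\{-1,1\}$. Then $|\mathcal F_i|\le(4Q)^{j_i}$. Let $d$ be the least even integer not below $\delta^{-1}\log(4Q(\kappa+3))$. This has the asserted order.

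Our model has the variable $x\in H$, the map $Ax=\sum_y x(y)y$, and the constraint

$$(3)\qquad g(x)=\kappa+3-\sum_y x(y)^2-\sum_{i=0}^{\kappa}\frac1{|\mathcal F_i|}\sum_{f\in\mathcal F_i}(x\cdot f)^d\ \ge0 .$$

It is separable once the numbers $x\cdot f$ are taken as coordinates. Since $g(e_y)=1$, Slater's condition holds and $A(X)\supset\operatorname{conv}\Omega$.

Let $x$ be feasible. By (3), $\sum_y|x(y)|\le e^{n/\eta}$, and $|x\cdot f|\le e^{\delta j_i}$ for $f\in\mathcal F_i$. If $\beta$ maps $\{0,\dots,j_i\}$ into $[0,1]$, then $2\beta-1$ is an average of sign functions $\sigma$. Hence

$$(4)\qquad \tfrac12(1-e^{\delta j_i})\le x\cdot\beta(\varphi_1+\dots+\varphi_{j_i})\le e^{\delta j_i}.$$

A linear function whose coefficients have absolute sum $1$ agrees on $\Omega$, up to an additive constant, with the expectation $I(y)=E\varphi(y)$ of a random test. It is therefore enough to prove, for every such $I$, that

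$$(5)\qquad x\cdot I\le s+4\eta,\qquad\text{where } s=\max_\Omega I .$$

Indeed, by separation, (5) places $Ax$ within $4\eta$ of $\operatorname{conv}\Omega$ in the maximum norm, and so within $\varepsilon$ of $K$.

Draw independent copies $\varphi_1,\varphi_2,\dots$ of the random test. Let $p_i(y)$ be the mean of the first $j_i$ of them, and put $c=s+\eta$. Then

$$(6)\qquad I-c=E(p_0-c)_+-E(c-p_0)_+ .$$

As $0\le(c-p_0)_+\le2$, relation (4) gives $x\cdot E(c-p_0)_+\ge1-e^\eta\ge-2\eta$.

To treat the first term, let $\mathcal E_i$ be the event that $i$ is the first index in $\{0,\dots,\kappa\}$ with $p_i\le c-iw$. Let $\mathcal E_\infty$ be the event that there is no such index. On $\mathcal E_0$ we have $(p_0-c)_+=0$.

On $\mathcal E_i$, $1\le i\le\kappa$, we have $p_{i-1}-p_i>w$. Given their sum, the first $j_i$ outcomes are in uniformly random order, whatever $y$ is. Hence

$$E\big[(p_0-c)_+\mathbf 1_{\mathcal E_i}\big]=E\,\beta_i(\varphi_1+\dots+\varphi_{j_i})$$

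for a function $\beta_i$ that does not depend on $y$. Hoeffding's inequality for sampling without replacement [10] gives $0\le\beta_i\le e^{-2w^2j_{i-1}}=e^{-w^2j_i}$. By (4), and since $\delta\le w^2/2$, the product of this term with $x$ is at most

$$e^{-w^2j_i/2}\le\frac{2}{w^2j_i}\le2^{-i-1}\eta .$$

On $\mathcal E_\infty$ we have $p_\kappa>s+w$. For every $y$ this event has probability at most $e^{-2w^2j_\kappa}\le e^{-8n/\eta}$. Its contribution to $x\cdot E(p_0-c)_+$ is thus at most $e^{-7n/\eta}\le\eta/2$.

Adding these bounds in (6), we obtain $x\cdot I-c\le3\eta$, which is (5), q.e.d.

## 4. The Cut Polytope and Planted Graphs

We now prepare the lower bounds. From here on $\Omega=\{-1,1\}^N$, and $\pi\in\Delta$ is the uniform distribution. The *cut polytope* $\mathrm{CUT}_N$ is the convex hull of the cut vectors $\big((1-y_ay_b)/2\big)_{a<b}$, $y\in\Omega$. It lies in the cube of dimension $n=N(N-1)/2$ and contains its center, so that only errors $\varepsilon<1/2$ are of interest. The *cut function* of a graph assigns to each sign vector the fraction of the edges that it cuts.

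Given an $\varepsilon$-model of $\mathrm{CUT}_N$, choose for each $y$ a point $z(y)\in X$ that $A$ maps to the cut vector of $y$. For $x\in H$ put $z(x)=\sum_y x(y)z(y)\in Z$, and call $x$ *feasible* if $z(x)\in X$. By (1), every cut function $I$ satisfies

$$(7)\qquad x\cdot I\le\max I+\varepsilon\qquad\text{for all feasible }x .$$

For $v\in\{-1,1\}^q$, write $\chi_T(v)=\prod_{i\in T}v_i$. A *pseudo-expectation of order $L$* is a linear functional $\tilde E$ on the span of the $\chi_T$, $|T|\le L$, whose restriction to the functions of any $L$ coordinates is the expectation under some probability distribution. We use the following theorem of Charikar, Makarychev and Makarychev [4].

(8) *For each $\eta>0$ there is $\gamma\in(0,1)$ such that, for all large $q$, there are a graph on $q$ vertices, with cut function $I$, and a pseudo-expectation of order $L=\lfloor q^\gamma\rfloor$, for which $\max I\le\frac12+\eta$ and $\tilde EI\ge1-\eta$.*

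Fix $\varepsilon<1/2$, put $\eta=(\frac12-\varepsilon)/10$, take $\gamma$ from (8), and set

$$(9)\qquad q=\lfloor N^{1/21}\rfloor,\qquad B=q^{20},\qquad r=\lfloor q^{\gamma/3}\rfloor .$$

All estimates below are for $N$ sufficiently large in terms of $\varepsilon$.

Label $qB$ of the vertices by the pairs $(i,b)\in[q]\times[B]$. For $S\in[B]^q$, let $y_S=(y_{1S_1},\dots,y_{qS_q})$. Then $I_S(y)=I(y_S)$ is the cut function of a planted copy of the graph in (8). Since $\frac12+\eta+\varepsilon=1-9\eta$, we contradict (7) if we find $S$ and a feasible $x$ with

$$(10)\qquad x\cdot I_S\ge1-4\eta .$$

Random planting comes from [3]. The next two lemmas are versions of standard steps in [7, 8, 12].

Let $\Pr_V$ and $E_V$ refer to a uniformly chosen $S$ in a non-empty set $V\subset[B]^q$. Call $V$ *$(J,\theta)$-spread* if the restriction $S_J$ is constant on $V$, and $\Pr_V[S_T=s]\le B^{-\theta|T|}$ for all $T$ disjoint from $J$ and all $s\in[B]^T$. The whole of $[B]^q$ is $(\emptyset,1)$-spread.

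LEMMA 1. *Let $V$ be $(J,\theta)$-spread, let $0<\theta'<\theta$, and let $j\ge0$ be an integer. Every $U\subset V$ with $\Pr_V[U]>B^{-(\theta-\theta')(j+1)}$ contains a $(J\cup J',\theta')$-spread set, where $J'$ is disjoint from $J$ and $|J'|\le j$.*

PROOF. Choose a maximal $J'$ disjoint from $J$ such that $\Pr_U[S_{J'}=s]\ge B^{-\theta'|J'|}$ for some $s$. By maximality, $V'=\{S\in U:S_{J'}=s\}$ is spread as required. Moreover

$$B^{-\theta|J'|}\ge\Pr\nolimits_V[V']>B^{-(\theta-\theta')(j+1)-\theta'|J'|},$$

so that $|J'|<j+1$, q.e.d.

LEMMA 2. *Let $V$ be $(J,\frac12)$-spread, let $T$ be disjoint from $J$, and let $|c_S|\le1$. If the $\xi_{ib}$ are independent uniform signs and $p\ge2$, then*

$$\Big\|E_V\Big[c_S\prod_{i\in T}\xi_{iS_i}\Big]\Big\|_p\le\big(p^{1/2}q^{-5}\big)^{|T|}.$$

PROOF. This is a multilinear form of degree $|T|$ in $\xi$. Its coefficients are bounded by the numbers $\Pr_V[S_T=s]$, so the sum of their squares is at most $B^{-|T|/2}=q^{-10|T|}$. By Bonami's inequality [16, Theorem 9.21], its $p$-norm is at most $(p-1)^{|T|/2}$ times its $2$-norm, q.e.d.

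We shall sum such bounds by means of $\sum_{\emptyset\ne T\subset[q]}a^{|T|}\le2qa$, valid for $0\le qa\le1$.

## 5. The Threshold Theorem

The power $(\log n)^3$ in Theorem 1 might appear to be an accident of the construction. The following theorem shows that it cannot be lowered, even if a stretched-exponential number of constraints is allowed.

THEOREM 2. *For every $\varepsilon\in(0,\frac12)$ there are $c,c'>0$ such that, for all large $N$, every separable $\varepsilon$-model of $\mathrm{CUT}_N$ of degree at most $c(\log N)^3$ has more than $2^{N^{c'}}$ constraints.*

In this section we put

$$(11)\qquad w=\frac3{\gamma\log q},\qquad\delta=\frac{2w^2}\eta,\qquad d=\Big\lfloor\frac{\log q}\delta\Big\rfloor .$$

Thus $e^{\delta d}\le q$, and $d$ is of order $(\log N)^3$.

The first step replaces $\tilde E$ by a signed density whose marginals depart only slowly from probability densities. Let $\nu$ be a function of mean $1$ on a discrete cube. For a set $J'$ of its coordinates, expand it in the remaining ones:

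$$\nu(v)=\sum_{T\cap J'=\emptyset}\nu_T(v_{J'})\,\chi_T(v).$$

Call $\nu$ *tame* if for every $J'$ there is a probability density $\omega$ on $\{-1,1\}^{J'}$ such that

$$(12)\qquad\|\nu_\emptyset-\omega\|_1\le e^{\delta|J'|}/q,\qquad\|\nu_T\|_1\le2e^{\delta|J'|}\quad\text{for all }T .$$

We construct such densities by mapping a disc into a thin neighborhood of an interval and truncating a Taylor series. This device is borrowed from Barvinok's interpolation method [1].

LEMMA 3. *There is a real function $\mu$ on $\{-1,1\}^q$, of mean $1$, such that $\mu I$ has mean at least $1-3\eta$ and the following holds. If $|J|\le r$ and $\alpha\in\{-1,1\}^J$, then the mean $\mu^J(\alpha)$ of $\mu(\alpha,\cdot)$ is positive, and $\mu(\alpha,\cdot)/\mu^J(\alpha)$ is tame.*

PROOF. Let $\rho=1-e^{-(1-\eta)/w}$, so that $1-\rho\ge q^{-\gamma/3}$. Define $\varphi(u)=-w\log(1-\rho u)$ for complex $u$ with $|u|\le1$. Each value $t=\varphi(u)$ satisfies $-w\log2\le\operatorname{Re}t\le1-\eta$ and $|\operatorname{Im}t|\le2w$. Consequently

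$$(13)\qquad|t|\le1,\qquad\frac{|1+t|+|1-t|}2\le1+\frac{(\operatorname{Im}t)^2}{2\eta}\le e^\delta .$$

The number $t_*=\varphi(\rho)=1-\eta-w\log(1+\rho)$ lies in $[1-2\eta,1-\eta]$.

Put $R=\lceil q^{3\gamma/4}\rceil$. For a polynomial $P(t)$ with coefficients in a normed space, let $\Lambda P$ be the value at $u=\rho$ of the Taylor polynomial of degree $R$ of $P(\varphi(u))$ about $0$. Cauchy's estimates give

$$(14)\qquad\|\Lambda P-P(t_*)\|\le\tau\max_{|u|=1}\|P(\varphi(u))\|,\qquad\tau=\frac{\rho^{R+1}}{1-\rho}\le q^{\gamma/3}\exp(-q^{5\gamma/12}).$$

The numbers $\Lambda(t^k)$ are real and at most $2$ in modulus. Also $\Lambda(1)=1$, and $\Lambda(t^k)=0$ for $k>R$ because $\varphi(0)=0$. Define

$$\mu=\sum_{|T|\le R}\Lambda(t^{|T|})\,\tilde E[\chi_T]\,\chi_T .$$

Since $I-\frac12$ is homogeneous of degree two, the mean of $\mu I$ is

$$\tfrac12+\Lambda(t^2)(\tilde EI-\tfrac12)\ge\tfrac12+(1-4\eta)(\tfrac12-\eta)\ge1-3\eta .$$

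Fix $J$ and $\alpha$, and let $J'$, $T$ be disjoint from $J$ and from each other. For $\beta\in\{-1,1\}^{J'}$, let $\mu_T(\beta)$ be the coefficient of $\chi_T$ in $\mu(\alpha,\beta,\cdot)$. It vanishes if $|T|>R$, so let $|T|\le R$.

Suppose first that $|J'|\le L/2$. Then $|J|+|J'|+|T|\le L$, and $\mu_T=\Lambda P_T$, where

$$P_T(t)(\beta)=t^{|T|}\,\tilde E\Big[\chi_T(v)\prod_{i\in J}(1+t\alpha_iv_i)\prod_{i\in J'}(1+t\beta_iv_i)\Big].$$

Here $\tilde E$ acts as a true expectation. Hence (13) gives $\|P_T(\varphi(u))\|_1\le2^re^{\delta|J'|}$. Let

$$a=\tilde E\prod_{i\in J}(1+t_*\alpha_iv_i)\ge\eta^r .$$

Then $\omega=P_\emptyset(t_*)/a$ is a probability density, and $|P_T(t_*)|\le a\omega$. Since $\tau(2/\eta)^r\le1/(4q)$, relation (14) yields

$$\|\mu_T-P_T(t_*)\|_1\le a\,e^{\delta|J'|}/(4q).$$

The case $J'=T=\emptyset$ shows that $|\mu^J(\alpha)-a|\le a/(4q)$. In particular $\mu^J(\alpha)>0$, and division by this number gives (12).

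If $|J'|>L/2$, take $\omega=1$. We have

$$|\mu_T|/\mu^J(\alpha)\le4(q+1)^R\eta^{-r}=\exp\big(O(q^{3\gamma/4}\log q)\big),$$

whereas $e^{\delta|J'|}/q\ge\exp(q^{\gamma-o(1)})$. So (12) holds in this case too, q.e.d.

We need two classical facts about a polynomial $P$ of degree at most $d$ (see [17]).

(15) (Markov) *If the values of $P$ on $[0,1]$ lie in an interval of length $Y$, then $|P'|\le d^2Y$ and $|P''|\le2d^4Y$ on $[0,1]$.*

(16) (Chebyshev) *If $|P|\le Y$ on an interval of length at least $b>0$, then $|P|\le(1+2\sqrt s)^{2d}Y$ at all points within distance $sb$ of that interval.*

For a $(J,\frac34)$-spread set $V$, the event that $y_S$ equals $\alpha$ on $J$ is the same for all $S\in V$. Let $\pi_\alpha$ be the uniform distribution on this event, and $E_\alpha$ its expectation.

LEMMA 4. *Let $V$ be $(J,\frac34)$-spread, and let $\nu$ be a tame function of the coordinates outside $J$. Let $\Phi$ be a convex polynomial on $\mathbb R$, of degree at most $d$, with $\Phi\ge\Phi(0)=0$. If $f:\Omega\to\mathbb R$ has $E_\alpha f=0$, and $f_S=E_\alpha[\nu(y_S)f(y)]$, then*

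$$E_V\,\Phi(f_S)\le\tfrac12E_\alpha\Phi(f).$$

PROOF. Put $Y=E_\alpha\Phi(f)$. If $Y=0$, then either $\Phi=0$ or $f$ vanishes on the support of $\pi_\alpha$, and the assertion is clear. Let $Y>0$, and define $h_0=Y/4$ and $h_j=2(2q)^jY$ for $j\ge1$. We claim that

$$(17)\qquad\Pr\nolimits_V[\Phi(f_S)>h_j]\le2q^{-5(j+1)}\qquad(j\ge0).$$

Suppose that (17) fails. Split the event according to the sign of $f_S$, and apply Lemma 1 to the larger part. We obtain a $(J\cup J',\frac12)$-spread set $V'$, with $|J'|\le j$, on which $f_S$ has one sign and $\Phi(f_S)>h_j$. As $\Phi$ is monotone on each half-line, the mean $\bar f=E_{V'}f_S$ satisfies

$$(18)\qquad\Phi(\bar f)>h_j .$$

Let $D$ be the compact interval $\{\Phi\le2^jY\}$, and let $b$ be the largest modulus of its points. Its length is at least $b$, since it contains $0$. Let $E_{\alpha\beta}$ denote further conditioning on the values $\beta$ of $y_S$ on $J'$, for $S\in V'$. Then $E_{\alpha\beta}\Phi(f)\le2^jY$, and Jensen's inequality gives $E_{\alpha\beta}f\in D$.

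By (15), $\Phi(\lambda t)\le d^4\lambda^2\Phi(t)$ for $0\le\lambda\le1$. Since $\Phi(\pm b)\ge2^jY$, it follows that $t^2\le d^4b^2\Phi(t)/(2^jY)$ whenever $|t|\ge b$. Hence $E_{\alpha\beta}f^2\le(1+d^4)b^2$.

Write $\psi_T(y)=E_{V'}\chi_T(y_S)$. Averaging uniformly over $\beta$, we have

$$(19)\qquad\bar f=\operatorname*{avg}_\beta\,\nu_\emptyset(\beta)E_{\alpha\beta}f+\sum_{T\ne\emptyset}\operatorname*{avg}_\beta\,\nu_T(\beta)E_{\alpha\beta}[\psi_Tf].$$

By (12), the first term lies within $e^{\delta j}b/q$ of $D$. By (12), the Cauchy–Schwarz inequality and Lemma 2 with $p=2$, the sum has modulus at most

$$2e^{\delta j}\cdot2d^2b\cdot2\sqrt2\,q^{-4}\le e^{\delta j}b/q .$$

If $j\ge1$, then (16) and (11) give

$$\Phi(\bar f)\le2^jY\,e^{\delta jd}\big(1+\sqrt{8/q}\big)^{2d}\le h_j .$$

If $j=0$, the first term of (19) is $E_\alpha f=0$. Then $8\bar f$ lies within $8b/q$ of $D$, so that $\Phi(8\bar f)\le2Y$ by (16), and $\Phi(\bar f)\le Y/4$ by convexity. Both cases contradict (18), and (17) is proved.

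It follows that

$$E_V\Phi(f_S)\le h_0+\sum_{j\ge1}2h_jq^{-5j}=\frac Y4+4Y\sum_{j\ge1}(2q^{-4})^j\le\frac Y2,$$

q.e.d.

PROOF OF THEOREM 2. By (9) and (11), it suffices to exclude a separable $\varepsilon$-model of degree $d$ with $m\le2^r$ constraints. Suppose that one exists. With $\mu$ as in Lemma 3, put $x_S(y)=\mu(y_S)\pi(y)$.

Fix $k$, and write $g(x)=g_k(z(x))$. This is a concave polynomial on $H$, non-negative on $\Delta$. Let $u_k\in\Delta$ be a point at which it attains its maximum $g^*$ over $\Delta$. We show that the set

$$U_k=\{S:\ g(x_S)<-\eta g^*/m\}$$

has density less than $1/m$ in $[B]^q$. If not, Lemma 1 provides a $(J,\frac34)$-spread set $V\subset U_k$ with $|J|\le r$.

Fix $\alpha\in\{-1,1\}^J$. Let $\nu=\mu(\alpha,\cdot)/\mu^J(\alpha)$ and $x_S^\alpha(y)=\nu(y_S)\pi_\alpha(y)$. Subtracting from each term of (2) its tangent at $\pi_\alpha$, we can write

$$(20)\qquad g(x)=x\cdot\ell-\sum_i\Phi_i(x\cdot f_i)\qquad(x\in H).$$

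Here $f_i=z_i-E_\alpha z_i$, each $\Phi_i$ is as in Lemma 4, and $x\cdot\ell$ is the tangent of $g$ at $\pi_\alpha$. Since $g(e_y)\ge0$, and by (15) on the segment from $\pi_\alpha$ to $e_y$,

$$0\le\sum_i\Phi_i(f_i(y))\le\ell(y)\le(1+d^2)g^* .$$

Let $\sigma=E_\alpha\ell$. Lemma 4, summed over $i$, gives

$$(21)\qquad E_V\sum_i\Phi_i(x_S^\alpha\cdot f_i)\le\sigma/2 .$$

Next, $E_V\,x_S^\alpha\cdot\ell=\sigma+E_\alpha[\psi\ell]$, where $\psi=E_V\nu(y_S)-1$. By (12) with $J'=\emptyset$, the Fourier coefficients of $\nu$ are at most $2$ in modulus. Lemma 2 with $p=q$ therefore gives $\|\psi\|_q\le4q^{-7/2}\le\frac14$. By Hölder's inequality,

$$(22)\qquad|E_\alpha[\psi\ell]|\le\tfrac14\sigma^{1-1/q}\big((1+d^2)g^*\big)^{1/q}\le\tfrac12\max\{\sigma,\ 2^{-q}(1+d^2)g^*\}.$$

Relations (20)–(22) show that

$$E_V\,g(x_S^\alpha)\ge-2^{-q}(1+d^2)g^*\ge-\eta g^*/m .$$

Now $x_S$ is the convex combination of the $x_S^\alpha$ with weights $2^{-|J|}\mu^J(\alpha)$, which do not depend on $S$. By concavity, $E_V\,g(x_S)\ge-\eta g^*/m$. This contradicts $V\subset U_k$.

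Hence some $S$ lies in none of $U_1,\dots,U_m$. For this $S$, concavity shows that

$$x=(1-\eta)x_S+\frac\eta m\sum_ku_k$$

is feasible. But $x\cdot I_S\ge(1-\eta)(1-3\eta)$, which gives (10), q.e.d.

Padding $\mathrm{CUT}_N$ with zero coordinates, we obtain from Theorems 1 and 2 the following

COROLLARY. *Fix $\varepsilon\in(0,\frac12)$. The least degree in which every non-empty convex subset of $[0,1]^n$ has a separable $\varepsilon$-model with one constraint is of exact order $(\log n)^3$. The order is the same if $2^{n^{o(1)}}$ constraints are allowed.*

## 6. A Modification for Non-Separable Constraints

Lemma 4 concerns functions of one variable, and so does not cover a general concave polynomial. We now treat a much wider class of constraints, in a smaller range of degrees.

Say that a closed convex set $C$ has *algebraic degree at most $d$* if some polynomial of degree at most $d$ vanishes on the relative boundary of $C$, but not on all of $C$. Hyperbolicity cones of degree $d$, in any dimension, have this property. So does every non-empty set $\{g\ge0\}$ with $g$ a concave polynomial of degree $d$: either $g$ itself serves, or the set is an affine subspace and has no relative boundary.

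THEOREM 3. *There is an absolute constant $c>0$ with the following property. For every $\varepsilon\in(0,\frac12)$ there is $c'>0$ such that, for all large $N$, every $\varepsilon$-model of $\mathrm{CUT}_N$ whose sets $C_k$ have algebraic degree at most $c\log N$ has more than $2^{N^{c'}}$ constraints.*

We keep the notation of Section 4, and now put $D=\lfloor\frac13\log q\rfloor$ and $d=D-1$. For one constraint $C$ of algebraic degree at most $d$, define

$$\Gamma=\{tx:\ t>0,\ x\in H,\ z(x)\in C\}.$$

This convex cone contains every non-zero vector $x\ge0$.

LEMMA 5. *Some non-zero form $G$ of degree $D$ on $\mathbb R^\Omega$ vanishes on the boundary of $\Gamma$.*

PROOF. Let $P$ be a polynomial as in the definition, and choose $e\in C$ with $P(e)\ne0$. For $x\in H$, expand

$$P\big((1-t)z(x)+te\big)=t^j\big(P_0(x)+tP_1(x)+\cdots\big),$$

where $P_0$ is not identically zero on $H$. Its degree is at most $d$.

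Let $x\in\Gamma\cap H$ and $x'\in H\setminus\Gamma$. For small $t>0$, the point $(1-t)z(x)+te$ belongs to $C$, while $(1-t)z(x')+te$ belongs to the affine hull of $C$ but not to $C$. So $P_0+tP_1+\cdots$ has a zero on the segment $[x,x']$. Letting $t\to0$, we see that $P_0$ has one too. Thus $P_0$ vanishes on the boundary of $\Gamma\cap H$ in $H$. We may take $G(x)=s^DP_0(x/s)$, where $s=\sum_yx(y)$, q.e.d.

For positive weights $\ell(y)$, put $|x|_\ell=\sum_y\ell(y)|x(y)|$. We use the same notation for tensors, with product weights. An *$\ell$-peak* is a vector that maximizes $|G|$ on $\{x\ge0:|x|_\ell=1\}$. Every peak lies in $\Gamma$, and $G$ does not vanish there.

LEMMA 6. *Let $a$ be an $\ell$-peak, and let $v_S$, $S\in V$, be vectors. Suppose that $|E_V[c_Sv_S^{\otimes j}]|_\ell\le\zeta$ for $1\le j\le D$ and for every choice of numbers $c_S\in[0,1]$. Then*

$$\Pr\nolimits_V[a+v_S\notin\Gamma]\le12^D\zeta .$$

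*In particular, $a+v\in\Gamma$ whenever $|v|_\ell<12^{-D}$.*

PROOF. Let $\tilde G$ be the symmetric multilinear form of $G$. Apply the polarization identity

$$D!\,\tilde G(x_1,\dots,x_D)=\sum_{T\subset[D]}(-1)^{D-|T|}G\Big(\sum_{i\in T}x_i\Big)$$

to vectors of the form $e_y/\ell(y)$. Since $2^DD^D/D!\le6^D$, it shows that $\tilde G$, as a linear functional on tensors, has norm at most $6^D|G(a)|$ with respect to $|\cdot|_\ell$.

Let $U$ be the set of $S$ with $a+v_S\notin\Gamma$. For $S\in U$, Lemma 5 gives $\theta_S\in[0,1]$ with $G(a+\theta_Sv_S)=0$. Put $\theta_S=0$ outside $U$. Expanding and averaging, we find

$$0=\Pr\nolimits_V[U]\,G(a)+\sum_{j=1}^D\binom Dj\tilde G\Big(a^{\otimes(D-j)}\otimes E_V[\theta_S^jv_S^{\otimes j}]\Big).$$

The sum is at most $2^D6^D\zeta|G(a)|$ in modulus, which proves the first assertion. The second is the case of a constant family $v_S=v$, q.e.d.

To apply Lemma 6 near a given non-negative vector, we need weights whose peaks lie, on average, almost below that vector. The Kuhn–Tucker conditions supply them.

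LEMMA 7. *Let $\rho\ge0$ have total mass at most $1$, and let $W>1$. There are weights $1\le\ell\le W$ with $|\rho|_\ell\le2$, and a convex combination $b$ of $\ell$-peaks, such that $b\le\rho+h$ for some $h\ge0$ of total mass at most $1/W$.*

PROOF. The function

$$\Psi(\ell)=\max_{x\in\Delta}\big[D^{-1}\log|G(x)|-\log(\ell\cdot x)\big]$$

is finite and convex for $\ell>0$. Locally in $\ell$, the maximum may be taken over a fixed compact set on which $G\ne0$. The subgradients of such a maximum are the convex combinations of the gradients of the active functions [9, Section VI.4.4]. Here they are the vectors $-b$, with $b$ a convex combination of $\ell$-peaks.

Minimize $\Psi(\ell)+\ell\cdot\rho$ subject to $1\le\ell\le W$. At a solution, the Kuhn–Tucker conditions give such a $b$, with $b(y)\le\rho(y)$ where $\ell(y)<W$, and $\rho(y)\le b(y)$ where $\ell(y)>1$. Hence $|\rho|_\ell\le1+|b|_\ell=2$. For $h$ we take the restriction of $b$ to $\{\ell=W\}$, q.e.d.

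PROOF OF THEOREM 3. It suffices to exclude an $\varepsilon$-model with $m\le2^r$ constraints of algebraic degree at most $d$. Suppose that one exists. Let $\Gamma_k$ be the cone of the $k$-th constraint, and let $u_k\in\Delta$ be a peak of its form for the weights $\ell\equiv1$. Define

$$\mu=\eta+(1-2\eta)\sum_{|T|\le2r}\tilde E[\chi_T]\chi_T,\qquad x_S=\mu(y_S)\pi+\frac\eta m\sum_ku_k .$$

Then $x_S\in H$ and $x_S\cdot I_S\ge(1-2\eta)(1-\eta)$, so every $x_S$ satisfies (10). We need only show that each set $\{S:x_S\notin\Gamma_k\}$ has density less than $1/m$. If this fails for some $k$, then by Lemma 1 that set contains a $(J,\frac12)$-spread set $V$ with $|J|\le r$.

Expand $\mu(v)=\sum_{T\cap J=\emptyset}\mu_T(v_J)\chi_T(v)$. For $|T|\le r$,

$$\mu_T(\alpha)=(1-2\eta)2^{|J|}\,\tilde E\big[\mathbf 1\{v_J=\alpha\}\chi_T\big]+\eta\,\mathbf 1\{T=\emptyset\}.$$

Hence $\eta\le\mu_\emptyset\le2^r$, and $|\mu_T|\le\mu_\emptyset$ for such $T$. For $|T|>r$ we have $|\mu_T|\le2^r\le4^r\eta$. Thus $|\mu_T|\le4^{|T|}\mu_\emptyset$ in all cases.

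Let $\alpha(y)$ be the restriction of $y_S$ to $J$, which is the same for all $S\in V$, and put $\rho(y)=\mu_\emptyset(\alpha(y))\pi(y)$. For $S\in V$ we can write

$$(23)\qquad\mu(y_S)\pi=\rho\,(1+\varphi_S),\qquad\varphi_S(y)=\sum_{T\ne\emptyset}a_T(y)\chi_T(y_S),\qquad|a_T|\le4^{|T|},$$

where the functions $a_T$ do not depend on $S$. Apply Lemma 7 with $W=13^Dm/\eta$, and put $v_S=2\rho\varphi_S$.

We verify the hypothesis of Lemma 6. For $1\le j\le D$, let

$$\psi(y^1,\dots,y^j)=E_V\big[c_S\,\varphi_S(y^1)\cdots\varphi_S(y^j)\big].$$

Expand this by (23) over non-empty sets $T_1,\dots,T_j$, with union $T$. For a fixed choice of these sets, the products

$$\xi_{ib}=\prod_{l:\ i\in T_l}y^l_{ib}\qquad(i\in T,\ b\in[B])$$

are independent uniform signs, so that Lemma 2 applies with $p=q$. The coefficient bounds $4^{|T_1|+\dots+|T_j|}$, summed over the choices with union $T$, total at most $5^{D|T|}$. Therefore

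$$\|\psi\|_q\le\sum_{T\ne\emptyset}\big(5^Dq^{-9/2}\big)^{|T|}\le2\cdot5^Dq^{-7/2}.$$

The function $f=\ell\rho/\pi$ has mean at most $2$, and $0\le f\le2^rW\le2^q$. Its norm for the exponent conjugate to $q$ is thus at most $4$. By Hölder's inequality on $\Omega^j$,

$$\big|E_V[c_Sv_S^{\otimes j}]\big|_\ell=2^j\big\|\psi\,f^{\otimes j}\big\|_1\le2\cdot40^Dq^{-7/2}.$$

Since $480^D\le q^3$, Lemma 6 shows that every $\ell$-peak $a$ satisfies

$$\Pr\nolimits_V[a+v_S\notin\Gamma_k]\le2q^{-1/2}\le\tfrac12 .$$

Write the vector of Lemma 7 as a convex combination $b=\sum_i\lambda_ia^i$ of peaks. By averaging, there is $S\in V$ for which the indices $i$ with $a^i+v_S\in\Gamma_k$ have total weight $\lambda\ge\frac12$. Then both $b$ and $b+\lambda v_S$ lie in $\Gamma_k$, and hence so does $b+\frac12v_S$. By (23),

$$x_S=\Big(b+\tfrac12v_S\Big)+\frac\eta m\Big(u_k-\frac m\eta h\Big)+\Big(\rho+h-b+\frac\eta m\sum_{k'\ne k}u_{k'}\Big).$$

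The second term lies in $\Gamma_k$ by the last assertion of Lemma 6, because $mh/\eta$ has mass at most $13^{-D}$. The third term is non-negative. Hence $x_S\in\Gamma_k$, contrary to the choice of $V$, q.e.d.

Finally, the proofs of Theorems 2 and 3 used only that the target set contains the cut vectors and that (10) is impossible in a model of it. Consider the semidefinite relaxation of Goemans and Williamson [6], consisting of the vectors $((1-Y_{ab})/2)_{a<b}$ with $Y$ positive semidefinite and of unit diagonal. On this set the planted graph has value at most $(\frac12+\eta)/0.878$. For $\varepsilon=\frac14$, this value plus $\varepsilon$ is less than $1-4\eta$. Both lower bounds therefore hold also for $\frac14$-models of this set, which is defined by a single semidefinite constraint.
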